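\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cN{\mathcal{N}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Exponential lower bounds for the analysis of ReLU networks with tropical, linear and polynomial inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exponential lower bounds for the analysis of ReLU networks}
\institute{}
\maketitle

\begin{abstract}
Range analysis of ReLU networks relies on numerical abstractions to avoid enumerating activation patterns. We prove, without any complexity assumption, that in the worst case no choice of linear or tropical polynomial inequalities between the neurons avoids an exponential cost. We construct networks with one hidden layer, $O(n)$ neurons and bounded integer weights for which every proof of an exact output bound uses $2^{\Omega(n)}$ linear inequalities. This is optimal up to the constant in the exponent. The inequalities may have arbitrary real coefficients, and all Boolean reasoning about them is free. The result therefore applies to tropical abstractions of any order, to disjunctive polyhedral analyses, to branch and bound with arbitrary branching hyperplanes and clause learning, and to SMT proofs with new literals. When an error $\varepsilon$ is tolerated, the required number is $1/\varepsilon$ up to polynomial factors in $n$, down to exponentially small $\varepsilon$. We also obtain an exponential bound for reasoning with classical polynomial inequalities of degree up to $n^{1/5}$. On the same problems, $n$ auxiliary neurons give a proof of linear size.
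\end{abstract}

\section{Introduction and related work}

A ReLU network is affine once the state of each neuron is known. Its range over a box can thus be computed with one linear program per activation pattern. Much of neural network verification is a search for something better than this enumeration. Convex abstractions merge the patterns and lose precision, and complete verifiers recover it by branching, cutting and learning clauses. Goubault et al.~\cite{tropical} proposed tropical polyhedra, in which ReLU is exact, and suggested continuing with a hierarchy of higher-order tropical abstractions.

All these methods reason with inequalities between the values of the neurons. They differ in the inequalities they consider and in the way they organize disjunctions. This raises a basic question: can a sufficiently good choice of inequalities, with a sufficiently good treatment of disjunctions, always avoid an exponential analysis?

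We show that it cannot. We let the analysis guess the best inequalities, and we give it all Boolean reasoning for free. We also give it every true fact about small groups of neurons. We only count the arithmetic expressions whose signs it considers. The coNP-hardness of verification~\cite{reluplex} gives no bound on this number, even conditionally, since an analysis with free Boolean reasoning solves SAT at no cost.

\begin{example}[Running example]\label{ex:run}
Take as input a $3\times3$ matrix with entries in $[-1,1]$. One half of the network sorts each row and applies ReLU to the nine results. The other half does the same with the columns. We want to check that the sum of the outputs of the first half is at most that of the second half.

The two sums are equal, since both are $\sum_{i,j}\relu(x_{ij})$. But this argument uses the quantities $\relu(x_{ij})$, which are not linear combinations of neurons. Each of them is computed, at a position that depends on the input.
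\end{example}

Our hard networks are those of Example~\ref{ex:run}, with the incidence between rows and columns replaced by an expander graph.

\paragraph{Contributions.}
Section~\ref{sec:prelim} defines certificates and relates them to existing analyses. Section~\ref{sec:net} describes the networks, which have $n$ inputs and $4n$ ReLU neurons. We then prove the following results.
\begin{itemize}
\item Section~\ref{sec:lin} shows that bounding the output to within $\varepsilon\ge0$ requires $1/(2^{-cn}+4n^2\varepsilon)$ affine forms, for a constant $c>0$. Pattern enumeration and interval subdivision nearly match this bound in its two regimes.
\item Section~\ref{sec:poly} shows that proving the exact bound with polynomials of degree at most $D\le n^{1/5}$ requires $2^{\Omega(n/(D\log n)^2)}$ polynomials. Each counts for one, whatever its number of monomials.
\item Section~\ref{sec:one} transfers both bounds to networks with one hidden layer.
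\end{itemize}
The results have two limits. The exponential bounds need an exact or exponentially accurate output bound, and the analysis may not define new real variables by nonlinear operations. Proposition~\ref{prop:upper} shows that neither restriction can be dropped.

\paragraph{Related work.}
Salman et al.~\cite{salman} identified a precision barrier for single-neuron convex relaxations. Baader et al.~\cite{baader} proved that these relaxations cannot be exact on any network for the maximum of two numbers. Mao, Zhang and Vechev~\cite{mao} extended incompleteness to multi-neuron relaxations, and showed that partitioning or additional neurons restore completeness. Our results concern the size of complete analyses, convex or not.

In SMT, exponential bounds on the number of theory lemmas are known when the solver is confined to the literals of the input formula~\cite{hhk}. Allowing new literals can make solvers much stronger~\cite{rkg}. To our knowledge, ours is the first superpolynomial bound for linear real arithmetic that allows both arbitrary new literals and arbitrary propositional reasoning, for instance Extended Frege.

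For $0/1$ problems, exponential bounds are known for cutting planes~\cite{pudlak} and for branch-and-bound trees with general disjunctions~\cite{ddm}, and have been announced for dag-like Lov\'asz--Schrijver proofs~\cite{sheshadri}. Resolution over linear inequalities~\cite{krajicek,hk} is closely related to tropical proof systems~\cite{agh,hs}. We obtain a lower bound for this kind of reasoning over real variables. Continuous inputs are essential to our proof, and we claim no bound for propositional formulas.

Moving a single violated constraint through an expander is the classical idea behind resolution lower bounds for Tseitin formulas~\cite{urquhart,bsw}. We use it to give a sign to every expression in a proof at once. For polynomials we combine it with the spread lemma~\cite{alwz,fknp,pp}, and with the usual way of ordering a valued field by the signs of leading terms.

\section{Preliminaries and notations}\label{sec:prelim}

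\subsection{Feedforward ReLU networks}

A network has inputs $x$ ranging over a box, and neurons $y_i=\relu(h_i)=\max(0,h_i)$. Each $h_i$ is an affine form in the inputs and the earlier neurons. We write $W$ for the real vector space with coordinates $(x,y)$, and $w(x)\in W$ for the \emph{execution} on input $x$. Given an affine form $f$ on $W$ and $\varepsilon\ge0$, the property to be checked is that $f(w(x))\le\varepsilon$ on the box.

Mixed-integer encodings also have \emph{activation bits}, equal to $1$ if $h_i>0$ and to $0$ otherwise. When they are allowed, we treat them as further coordinates of $W$.

\subsection{Certificates}

Fix an integer $k$. A polynomial on $W$ is \emph{local} if it involves at most $k$ variables, not counting activation bits.

\begin{definition}\label{def:cert}
Let $\cP$ be a finite set of real polynomials on $W$ containing $f-\varepsilon$. A map $\sg:\cP\to\{-1,0,1\}$ is \emph{consistent} if the following hold.
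\begin{enumerate}
\item[(C1)] If $p,q,r\in\cP$ and $r=p+q$, then the numbers $\sg p$, $\sg q$, $-\sg r$ are all zero or include both $1$ and $-1$.
\item[(C2)] If $p,q,r\in\cP$ and $r=pq$, then $\sg r=\sg p\cdot\sg q$.
\item[(C3)] There is an input $x$ in the box such that $\sg p=\sign p(w(x))$ for all local $p\in\cP$, including constants.
\item[(C4)] $\sg(f-\varepsilon)=1$.
\end{enumerate}
The set $\cP$ is a \emph{certificate} for $f\le\varepsilon$ if it has no consistent map. Its \emph{size} is $|\cP|$, and its \emph{degree} is the largest degree of its elements. It is \emph{linear} if all its elements are affine.
\end{definition}

Conditions (C1) and (C2) are the sign rules for sums and products. If an input violates the property, the signs at its execution are consistent. So a certificate does prove the property. We charge nothing for finding $\cP$, or for checking that no consistent map exists.

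\subsection{From analyses to certificates}

A \emph{literal} is a strict or non-strict linear inequality on $W$. An \emph{arithmetic lemma} is a disjunction of literals that holds on all of $W$. A \emph{local fact} is a Boolean combination of local literals that holds on all executions over the box. When fan-in is less than $k$, the input bounds and the definitions of the neurons are local facts.

\begin{proposition}\label{prop:sim}
Suppose that $M\ge1$ arithmetic lemmas, any number of local facts, and the literal $f>\varepsilon$ are propositionally unsatisfiable. Then $f\le\varepsilon$ has a linear certificate of size $O(M\dim W)$.
\end{proposition}
See Appendix~\ref{app:sim} for the proof. The proposition covers the following analyses, carried out in exact arithmetic, and their combinations.
\begin{itemize}
\item \emph{SMT and branch and bound}, as in~\cite{reluplex,gcp}. Each bound or conflict obtained by linear programming is one arithmetic lemma. Branching on any hyperplane and learning clauses are propositional steps. An integer split on the activation bits is a local fact, so split cuts are included.
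\item \emph{Polyhedral domains and their disjunctive completions.} An inequality of a join or a projection needs one lemma for each polyhedron it is derived from. A relaxation of a group of neurons on at most $k$ variables, as in~\cite{deeppoly,krelu}, is a local fact: the current bounds on the group imply the relaxation.
\item \emph{Tropical polyhedra}~\cite{tropical}. A tropically affine inequality is a Boolean combination of two-variable literals, so every entailment between such inequalities is a local fact.
\item \emph{Tropical polynomials of any degree.} An inequality $\max_i\ell_i\le\max_j\ell'_j$ with at most $s$ monomials on each side is a Boolean combination of the literals $\ell_i\le\ell'_j$. Tropical addition, tropical multiplication and transitivity of such inequalities each follow propositionally from $O(s^4)$ arithmetic lemmas.
\end{itemize}
Certificates of degree $D$ also cover derivations with polynomials of degree at most $D$ that use sums, products, squares, case splits on signs and cancellation of nonzero factors. Each such step contributes $O(1)$ polynomials to $\cP$.

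\subsection{Expanders}

Let $G=(V,E)$ range over an infinite family of simple, $3$-regular, bipartite expanders~\cite{hlw}. We write $n=|E|$ and $m=|V|=2n/3$, and assume $n$ large. The \emph{lazy walk} on $G$ stays in place with probability $1/2$ and otherwise moves to a random neighbor. Its nontrivial eigenvalues lie in $[0,1-\gamma]$ for a constant $\gamma>0$. Consequently, every set $U$ of at most $m/2$ vertices has at least $3\gamma|U|$ outgoing edges. All constants below may depend on $\gamma$.

\section{A network that sorts its inputs twice}\label{sec:net}

The network $\cN_G$ has one input $x_e\in[-1,1]$ per edge. At each vertex $v$, it sorts the three incident inputs with three comparators
\[
(a,b)\mapsto\big(b+\relu(a-b),\ a-\relu(a-b)\big),
\]
each using one neuron. Call the results $u_{v,1}\ge u_{v,2}\ge u_{v,3}$. The network then computes $y_{v,j}=\relu(u_{v,j})$ for $j=1,2,3$. It has $6m=4n$ neurons in total. Let $s_v=1$ on one side of the bipartition and $s_v=-1$ on the other, and set
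\[
f=\sum_{v\in V}s_v\,(y_{v,1}+y_{v,2}+y_{v,3}).
\]
Every edge has one endpoint on each side, so $f(w(x))=0$ for all $x\in\R^E$.

An input in the open box is \emph{regular} if its coordinates are nonzero and distinct. A \emph{cell} consists of the regular inputs with given signs and a given order of the coordinates. For regular $x$, define the \emph{tangent vectors}
\[
t_e(x)=\frac{\partial w}{\partial x_e}(x)\in W,\qquad T(x)=\{t_e(x):e\in E\}.
\]
Let $N(e)$ consist of $e$ and its four adjacent edges. The vector $t_e(x)$ depends only on the sign of $x_e$ and on the order of the inputs at each endpoint of $e$. It therefore takes at most $72$ values.

Let $d_v\in W$ have coordinate $y_{v,1}$ equal to $s_v$ and all other coordinates zero. Adding a multiple of $d_v$ to an execution puts a fault at $v$, and $f(d_v)=1$. The next lemma says that faults at adjacent vertices differ by tangent vectors.

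\begin{lemma}\label{lem:exchange}
For each edge $e=vv'$ there are vectors $t_e^+,t_e^-$ and sets of inputs $B_e^+,B_e^-$ with the following properties. Each $B_e^\pm$ is defined by confining the five inputs indexed by $N(e)$ to intervals of length $1/4$. We have $t_e(x)=t_e^\pm$ for regular $x\in B_e^\pm$, and
\begin{equation}\label{eq:exchange}
d_v-d_{v'}=s_v\,(t_e^+-t_e^-).
\end{equation}
\end{lemma}

\begin{proof}
At each endpoint of $e$, confine one of the other two inputs to $(-1,-3/4)$ and the second to $(-3/4,-1/2)$. Confine $x_e$ to $(0,1/4)$ in $B_e^+$ and to $(-1/4,0)$ in $B_e^-$. In both sets the comparators at $v$ and $v'$ have the same states, and $u_{v,1}=u_{v',1}=x_e$. So $t_e^+-t_e^-$ has coordinates $y_{v,1}$ and $y_{v',1}$ equal to $1$, and all others zero. Since $s_{v'}=-s_v$, this gives~\eqref{eq:exchange}. \qed
\end{proof}

\begin{example}[Running example]
Example~\ref{ex:run} is the case $G=K_{3,3}$. Suppose $x_{11}$ crosses $0$ while it is the largest entry of its row and its column. Two neurons switch together, one in each half. An affine form that vanishes on both sides of this crossing must give them opposite coefficients. It then reacts in the same way to a fault in the row and to a fault in the column.
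\end{example}

\section{Lower bound for linear and tropical reasoning}\label{sec:lin}

\begin{theorem}\label{thm:lin}
There is $c>0$ such that, for $k<n/3$ and $\varepsilon\ge0$, every linear certificate for $f\le\varepsilon$ on $\cN_G$ has size at least
\[
\frac{1}{2^{-cn}+4n^2\varepsilon}.
\]
This holds even if activation bits are allowed.
\end{theorem}

\begin{proof}
Fix $\delta>\varepsilon$. For an input $x$, consider the $m$ points $w(x)+\delta d_v$. An affine form $\ell$ is \emph{decided} at $x$ if it has the same sign at more than $2m/3$ of them. We claim that, for every $\ell$ and uniformly random $x$,
\begin{equation}\label{eq:undecided}
\Pr[\ell\text{ is not decided at }x]\le2^{-cn}+4n^2\delta.
\end{equation}

Let $\bar\ell$ be the linear part of $\ell$, and put $\lambda_v=\bar\ell(d_v)$. Sort these numbers as $\lambda_{(1)}\le\dots\le\lambda_{(m)}$. Set $r=\lceil m/7\rceil$, $\lambda^-=\lambda_{(r)}$, $\lambda^+=\lambda_{(m+1-r)}$ and $\sigma=\lambda^+-\lambda^-$. More than $5m/7$ of the $\lambda_v$ lie in $[\lambda^-,\lambda^+]$. If $\sigma=0$, then $\ell$ is always decided. If $\sigma>0$, it is decided unless $\ell(w(x))$ lies in the interval $I=[-\delta\lambda^+,-\delta\lambda^-]$, of length $\delta\sigma$.

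In the second case, some $i$ with $r\le i\le m-r$ satisfies $\lambda_{(i+1)}-\lambda_{(i)}\ge\sigma/m$. This gap cuts $V$ into two parts of size at least $m/7$. Hence $\Omega(n)$ edges $e=vv'$ satisfy $|\lambda_v-\lambda_{v'}|\ge\sigma/m$. Since degrees are bounded, we can keep $\Omega(n)$ of them with pairwise disjoint sets $N(e)$. For each one, \eqref{eq:exchange} shows that
\begin{equation}\label{eq:slope}
|\bar\ell(t_e(x))|\ge\sigma/(2m)
\end{equation}
holds on $B_e^+$ or on $B_e^-$. These events have probability $8^{-5}$ and are independent for different kept edges. So, except with probability $2^{-cn}$, some edge satisfies~\eqref{eq:slope}.

Now fix any edge $e$ and all inputs other than $x_e$. As a function of $x_e$, the value $\ell(w(x))$ is affine on each of at most six intervals, delimited by $0$ and the four adjacent inputs. On an interval where \eqref{eq:slope} holds, the preimage of $I$ has length at most $2m\delta$, hence probability at most $m\delta$. Summing over intervals and edges gives $6mn\delta=4n^2\delta$. This proves~\eqref{eq:undecided}.

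Suppose that $|\cP|(2^{-cn}+4n^2\delta)<1$. Then all forms of $\cP$ are decided at some input $x$. Let $\sg\ell$ be the majority sign of $\ell$. Any three forms take their majority signs at a common point $w(x)+\delta d_v$, which gives (C1) and (C2). A local form has $\lambda_v=0$ for more than $m/2$ vertices, since $k<m/2$. Its majority sign is therefore its sign at $w(x)$, which gives (C3). Finally, $f-\varepsilon$ equals $\delta-\varepsilon>0$ at all $m$ points, which gives (C4). So $\cP$ is not a certificate. Letting $\delta$ decrease to $\varepsilon$ ends the proof. \qed
\end{proof}

By Proposition~\ref{prop:sim}, every linear or tropical analysis listed in Section~\ref{sec:prelim} needs $2^{\Omega(n)}$ arithmetic lemmas to prove $f\le0$. The same holds for $f\le2^{-n}$. The following upper bounds, proved in Appendix~\ref{app:upper}, show how close this is to the truth.

\begin{proposition}\label{prop:upper}
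Let $k\ge9$.
\begin{enumerate}
\item The property $f\le0$ has a linear certificate of size $O(n2^{4n})$.
\item For $0<\varepsilon\le1$, the property $f\le\varepsilon$ has a linear certificate of size $O(n^3/\varepsilon)$.
\item If the $n$ neurons $\relu(x_e)$ are added to $\cN_G$, then $f\le0$ has a linear certificate of size $O(n)$.
\end{enumerate}
\end{proposition}

\section{Lower bound for polynomial reasoning}\label{sec:poly}

In this section there are no activation bits.

\begin{theorem}\label{thm:poly}
There is $c>0$ such that, for $k<n/3$ and $1\le D\le n^{1/5}$, every certificate of degree at most $D$ for $f\le0$ on $\cN_G$ has size at least $2^{cn/(D\log n)^2}$.
\end{theorem}

The vote of Section~\ref{sec:lin} fails for polynomials. For instance, the sum of $y_{v,1}^2(y_{v,1}-u_{v,1})^2$ over half of the vertices vanishes on all executions and detects half of the faults. We vote instead on each Taylor coefficient at the origin, and read the sign from the lowest order in the faults that survives the vote.

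\subsection{Order of a polynomial}

For a polynomial $p$ and vectors $z_1,\dots,z_r\in W$, write
\[
p[z_1,\dots,z_r]=(\partial_{z_1}\cdots\partial_{z_r}p)(0).
\]
This is symmetric and multilinear in the $z_i$, and is zero if $r>\deg p$. A \emph{word at} a regular input $x$ is a finite, possibly empty, list of vectors from $T(x)$. A \emph{subword} is given by a subset of its positions. For a tuple $\mathbf v$ of vertices, $d_{\mathbf v}$ denotes the list of the corresponding vectors $d_v$.

\begin{definition}
The \emph{order} $\ord_xp$ is the least $j\ge0$ such that, for some word $a$ at $x$, we have $p[a,d_{\mathbf v}]\ne0$ for at least half of the tuples $\mathbf v\in V^j$. If there is no such $j$, the order is $\infty$.
\end{definition}

A finite order is at most $\deg p$. The order depends only on the cell of $x$.

\subsection{Moving faults along random walks}

Let $\Gamma_1,\dots,\Gamma_D$ be independent lazy walks with uniform starting points and $L=\lceil C_1D\log n\rceil$ steps, where $C_1$ is a large constant. Write $[D]=\{1,\dots,D\}$. A \emph{placement} on $J\subseteq[D]$ is a tuple $\mathbf v=(v_i)_{i\in J}$ in which $v_i$ is a vertex of $\Gamma_i$. A \emph{selection} on $I\subseteq[D]$ is a list $\tau=(\tau_i)_{i\in I}$ in which $\tau_i$ is $t_e^+$ or $t_e^-$ for an edge $e$ incident to a vertex of $\Gamma_i$. Sets of inputs are measured with the uniform probability on the box.

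\begin{lemma}\label{lem:free}
There is $t=\Theta(n/(D\log n)^2)$ with the following property. Let $A$ be a set of regular inputs of measure at least $2^{-t}$. With probability at least $0.995$ over the walks, every selection is a word at some point of $A$.
\end{lemma}
See Appendix~\ref{app:free} for the proof.

Fix a set $\cP\ni f$ of at most $2^{t/2}$ polynomials of degree at most $D$. For $p\in\cP$, an order $j$, and a list $a$ of at most $D$ tangent vectors, put
\[
A(p,j,a)=\{x'\text{ regular}:\ \ord_{x'}p=j\text{ and }a\text{ is a word at }x'\}.
\]
There are at most $|\cP|(D+2)(72n+1)^D$ such sets. This is less than $2^t$, because $D\log n=o(t)$. The sets of measure less than $2^{-t}$ therefore do not cover the regular inputs. Fix a regular $x$ outside all of them. Every set $A(p,j,a)$ containing $x$ then has measure at least $2^{-t}$.

\begin{lemma}\label{lem:transport}
Let $p\in\cP$, let $j=\ord_xp$, and let $a$ be a word at $x$ of length at most $D$.
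\begin{enumerate}
\item If $j$ is finite, there is a number $p\langle a\rangle$ such that $p[a,d_{\mathbf v}]=p\langle a\rangle$ for at least a fraction $0.98$ of the tuples $\mathbf v\in V^j$.
\item With probability at least $0.99$ over the walks, the following holds simultaneously for all subwords $b$ of $a$, all $J\subseteq[D]$ and all placements $\mathbf v$ on $J$:
\[
p[b,d_{\mathbf v}]=0\ \text{ if }|J|<j,\qquad p[b,d_{\mathbf v}]=p\langle b\rangle\ \text{ if }|J|=j.
\]
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:transport} for the proof.

\subsection{Construction of the signs}

\begin{proof}[of Theorem~\ref{thm:poly}]
We build a consistent map on $\cP$. For $p\in\cP$ of finite order at $x$, define its \emph{leading polynomial}, in variables $\xi\in\R^E$, by
\[
p^*(\xi)=\sum_{r=0}^{D}\frac1{r!}\sum_{e_1,\dots,e_r\in E}p\langle t_{e_1}(x),\dots,t_{e_r}(x)\rangle\,\xi_{e_1}\cdots\xi_{e_r}.
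\]
The numbers $p\langle a\rangle$ are symmetric in $a$, so they are the derivatives of $p^*$ at $0$. By the definition of the order they are not all zero, so $p^*\ne0$. For infinite order, set $p^*=0$. Choose $\xi$ in the cell of $x$ at which no nonzero $p^*$ vanishes, and put
\[
\sg p=\sign p^*(\xi).
\]
All orders below are taken at $x$.

\emph{Sums.} Let $r=p+q$, and let $j$ be the least of the three orders. If $j=\infty$, the three signs are zero. Otherwise let $p^{(j)}$ be $p^*$ if $p$ has order $j$ and $0$ if its order is larger, and likewise for $q$ and $r$. Fix a word $a$ of length at most $D$. By Lemma~\ref{lem:transport}, the value $p[a,d_{\mathbf v}]$ equals the corresponding derivative of $p^{(j)}$ for a fraction at least $0.98$ of $\mathbf v\in V^j$. When the order exceeds $j$, this follows from part~2 applied to the starting points of the walks. The same holds for $q$ and $r$, so one tuple works for all three. Hence $r^{(j)}=p^{(j)}+q^{(j)}$.

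The numbers $p^{(j)}(\xi)$, $q^{(j)}(\xi)$, $-r^{(j)}(\xi)$ thus add up to zero, and are not all zero. One is positive and one is negative. Each nonzero one has the sign $\sg p$, $\sg q$ or $-\sg r$ respectively. This proves (C1).

\emph{Products.} Let $r=pq$, and let $i$ and $j$ be the orders of $p$ and $q$. Fix a word $a$ of length at most $D$ and an integer $l\le D$. Let $\mathbf v$ consist of the starting points of the first $l$ walks, so that it is uniform in $V^l$. The Leibniz rule gives
\begin{equation}\label{eq:leibniz}
r[a,d_{\mathbf v}]=\sum_{b}\ \sum_{J\subseteq[l]}p[b,d_{\mathbf v_J}]\;q[a\setminus b,d_{\mathbf v_{[l]\setminus J}}],
\end{equation}
where $b$ ranges over the subwords of $a$. With probability at least $0.98$, part~2 of Lemma~\ref{lem:transport} holds for both $p$ and $q$. If $l<i+j$, every term of~\eqref{eq:leibniz} then vanishes. In particular, if $i$ or $j$ is infinite, so is the order of $r$, and (C2) holds.

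If both are finite, then $i+j\le\deg p+\deg q\le D$. For $l=i+j$, only the terms with $|J|=i$ remain. So, with probability at least $0.98$,
\[
r[a,d_{\mathbf v}]=\binom{i+j}{i}\sum_bp\langle b\rangle\,q\langle a\setminus b\rangle.
\]
The right-hand side is the derivative, indexed by $a$, of $\binom{i+j}{i}p^*q^*$. This polynomial is nonzero and has degree at most $D$. Hence $r$ has order $i+j$ and $r^*=\binom{i+j}{i}p^*q^*$. This proves (C2).

\emph{Local polynomials.} A local $p$ involves $y_{v,1}$ for fewer than $m/2$ vertices. For $j\ge1$, the value $p[a,d_{\mathbf v}]$ therefore vanishes on more than half of $V^j$, and $p$ has order $0$ or $\infty$. In both cases Taylor's formula gives $p^*(\xi)=p(\sum_e\xi_et_e(x))$. The network has no biases, so $w$ is linear on the cell of $x$ and $\sum_e\xi_et_e(x)=w(\xi)$. This proves (C3), with input $\xi$.

\emph{The output.} The form $f$ vanishes at $0$ and on all tangent vectors, and $f(d_v)=1$ for all $v$. So it has order $1$ and $f^*=1$. This proves (C4).

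Thus no set of at most $2^{t/2}$ polynomials of degree at most $D$ is a certificate. \qed
\end{proof}

\section{Networks with one hidden layer}\label{sec:one}

The depth of $\cN_G$ is constant. It can be reduced to one hidden layer, with an affine guard on the inputs and the neurons, by turning neurons into inputs and penalizing wrong values.

\begin{theorem}\label{thm:one}
There are a network $\cN'_G$ with $5n$ inputs and one layer of $12n$ neurons of bounded fan-in, and a linear form $f'$, all with bounded integer coefficients, such that the maximum of $f'$ over executions on $[-2,2]^{5n}$ is $0$. Theorems~\ref{thm:lin} and~\ref{thm:poly} hold with $(\cN'_G,f')$ in place of $(\cN_G,f)$.
\end{theorem}

\begin{proof}
The inputs of $\cN'_G$ are all the coordinates $(x,y)$ of $\cN_G$. For each neuron $y_i=\relu(h_i)$ of $\cN_G$, take the three neurons $\relu(h_i)$, $\relu(-y_i)$ and $\relu(h_i-y_i)$, and put
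\[
\pi_i=y_i-\relu(h_i)+2\relu(-y_i)+2\relu(h_i-y_i).
\]
Since $y_i-\relu(h_i)=\min(y_i,y_i-h_i)$, we have $\pi_i\ge|y_i-\relu(h_i)|$, and $\pi_i=0$ when $y_i=\relu(h_i)$.

At each vertex there are six neurons with bounded weights, and ReLU is $1$-Lipschitz. Hence $\|(x,y)-w(x)\|_1\le C\sum_i\pi_i$ for an absolute integer constant $C$. As $f(w(x))=0$, the form $f'=f-C\sum_i\pi_i$ is at most $0$ on all executions of $\cN'_G$. It equals $0$ on the inputs $w(x)$ with $x\in[-1,1]^E$, and these lie in $[-2,2]^{5n}$.

Let $\Phi$ be the linear map that sends $(x,y)$ to the point with inputs $(x,y)$ and with values $y_i,0,0$ for the three neurons associated with $i$. Activation bits, if present, are mapped in the same way. Then $\Phi$ sends executions to executions, and $f'\circ\Phi=f$. Composition with $\Phi$ preserves sums, products and locality, and does not increase degrees. If $\cP'\circ\Phi$ has a consistent map $\sg$, then $p\mapsto\sg(p\circ\Phi)$ is consistent on $\cP'$. So every certificate for $\cN'_G$ gives one for $\cN_G$ of no larger size or degree. \qed
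\end{proof}

\section{Conclusion and future work}

We have shown that an exact bound for a network with one hidden layer can require exponentially many inequalities between its neurons. Raising the tropical degree does not help, and neither does improving the search or the treatment of disjunctions. Raising the classical degree up to $n^{1/5}$ still leaves a bound of $2^{n^{\Omega(1)}}$.

Introducing new quantities does help. In tropical terms, the short proof of Proposition~\ref{prop:upper} handles the polynomial $\bigotimes_e(0\oplus x_e)$ in factored form, and never expands its $2^n$ monomials. Higher-order tropical domains will need such factored representations, or other auxiliary variables, to escape Theorem~\ref{thm:lin}.

Two questions remain open. The first is how to find useful auxiliary neurons automatically. The second is whether resolution over linear inequalities with arbitrary real coefficients needs exponential size on shallow networks with bounded weights and a constant margin. Interval subdivision gives small certificates in that regime, so such a bound must also charge for the Boolean reasoning.

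\appendix

\section{Proof of Proposition~\ref{prop:sim}}\label{app:sim}

\begin{proof}
The negation of an arithmetic lemma is an infeasible system of literals, each comparing an affine form $\ell_i$ with $0$. By Helly's theorem, at most $\dim W+1$ of them are already infeasible. Motzkin's transposition theorem gives multipliers $\mu_i$ for these literals such that the $i$-th literal implies $\mu_i\ell_i\ge0$, and $\sum_i\mu_i\ell_i$ is a constant. This constant is either negative, or zero with $\mu_i\ne0$ for some strict literal.

Let $\cP$ contain $f-\varepsilon$ and, for each lemma, these forms $\ell_i$, the constants $\mu_i$, the products $\mu_i\ell_i$ and their partial sums. Then $|\cP|=O(M\dim W)$.

Suppose that $\sg$ is consistent on $\cP$, with input $x$ in (C3). Extend it by the sign at $w(x)$ to the forms outside $\cP$. This gives a truth value to every literal. The local facts are true by (C3), and $f>\varepsilon$ is true by (C4). If an arithmetic lemma were false, then (C1) and (C2) would give its constant $\sum_i\mu_i\ell_i$ a nonnegative sign, and a positive sign in the strict case. This contradicts (C3). So the whole set of formulas is propositionally satisfied, contrary to the hypothesis. \qed
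\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
1. For each of the $2^{4n}$ activation patterns, its linear constraints are incompatible with $f>0$. This is one arithmetic lemma. Each vertex has nine variables, so the definitions of the neurons are local facts. Proposition~\ref{prop:sim} applies.

2. Number the vertices from $1$ to $m$. Put $\psi_v=s_v\sum_jy_{v,j}$ and $S_i=\psi_1+\dots+\psi_i$. Let $Z$ be the set of multiples of $\varepsilon/m$ in $[-4m,4m]$. Let $\cP$ consist of $z$, $\psi_v-z$ and $S_i-z$, for all $z\in Z$ and all $v,i$. Its size is $O(n^3/\varepsilon)$.

Suppose that $\sg$ is consistent, with input $x$. Let $z_v$ be the least element of $Z$ with $z_v\ge\psi_v(w(x))$. Then $\sg(\psi_v-z_v)\le0$ by (C3). Induction with (C1) gives $\sg(f-z)\le0$ for $z=\sum_vz_v$. Since $f(w(x))=0$, we have $0\le z<\varepsilon$. Adding the negative constant $z-\varepsilon$ gives $\sg(f-\varepsilon)=-1$, contrary to (C4).

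3. With the new neurons as variables, the forms $\psi_v-s_v\sum_{e\ni v}\relu(x_e)$ are local and vanish on all executions. Their sum is $f$. Take these forms and their partial sums. Conditions (C3) and (C1) force $\sg f=0$. \qed
\end{proof}

The third construction also works for $\cN'_G$ when $k$ exceeds a constant. Subtract from the form at $v$ the penalties $C\pi_i$ of the six neurons at $v$. The resulting local forms are nonpositive on executions, and their sum is $f'$.

\section{Proof of Lemma~\ref{lem:free}}\label{app:free}

We use the spread lemma in the following form~\cite{fknp,pp}. There is an absolute constant $K$ with this property. Let $S$ be a random subset of a finite set $\Sigma$, with $|S|\le D$ and $\Pr[S_0\subseteq S]\le\rho^{|S_0|}$ for all $S_0\subseteq\Sigma$. Suppose $K\rho\log(D+1)\le1$, and keep each element of $\Sigma$ independently with this probability. Then, with probability at least $1/2$, the kept set contains a set in the support of $S$.

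\begin{proof}
Let $\Sigma=E\times\{+,-\}$. Identify the symbol $(e,\pm)$ with $t_e^\pm$, and say that it \emph{uses} the edges of $N(e)$.

Call the walks \emph{separated} if vertices of different walks are at distance more than $3$. This fails with probability $O((DL)^2/n)=o(1)$. For separated walks, the symbols in a selection use pairwise disjoint sets of edges. Suppose that the conclusion fails for $A$. Then, with probability at least $1/250$, the walks are separated and some selection is not a word at any point of $A$. Condition on this event, choose such a selection, and let $S$ be its set of symbols. Let $\mathcal S$ be the support of $S$.

A given walk visits an endpoint of a given edge with probability at most $2(L+1)/m$. The symbols of $S$ come from distinct, independent walks. So for nonempty $S_0$,
\[
\Pr[S_0\subseteq S]\le250\left(\frac{2D(L+1)}{m}\right)^{|S_0|}\le\rho^{|S_0|},\qquad\rho=\frac{500D(L+1)}{m}.
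\]
Put $\theta=80^{-5}$ and $M=\lfloor\theta/(K\rho\log(D+1))\rfloor$, so that $M=\Omega(n/(D\log n)^2)$. Apply the spread lemma to $M$ independent samples and take their union. This shows that a random subset of $\Sigma$ of density $\theta$ contains a member of $\mathcal S$ with probability at least $1-2^{-M}$.

We now compare this random subset with a random input $x$. For a symbol $\alpha=(e,\pm)$ and $g\in N(e)$, let $X_{\alpha,g}$ indicate that $x_g$ lies in the interval prescribed by $B_e^\pm$. It has mean $1/8$. Let $Y_{\alpha,g}$ be independent indicators of mean $1/80$. Consider the event
\[
\mathcal E:\quad\text{for some }S\in\mathcal S,\text{ all indicators of all symbols of }S\text{ equal }1.
\]
With the indicators $Y$, we have just seen that $\Pr[\mathcal E]\ge1-2^{-M}$.

Replace $Y_{\cdot,g}$ by $X_{\cdot,g}$, one edge $g$ at a time, and condition on the indicators of the other edges. Each member of $\mathcal S$ has at most one symbol using $g$. So either $\mathcal E$ is already determined, or it holds exactly when at least one indicator in a certain nonempty set of indicators at $g$ equals $1$. Only ten symbols use $g$. This event therefore has probability at most $10/80$ with $Y$, and at least $1/8$ with $X$. Hence no replacement decreases $\Pr[\mathcal E]$.

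With the indicators $X$, the event $\mathcal E$ implies, for regular $x$, that $T(x)$ contains a member of $\mathcal S$. Then $x\notin A$. So $A$ has measure at most $2^{-M}$. The lemma follows by taking $t=c_1n/(D\log n)^2$, with a constant $c_1>0$ small enough that $t<M$. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:transport}}\label{app:transport}

\begin{proof}
For nonempty $J\subseteq[D]$, the walks indexed by $J$ form a stationary Markov chain on $V^J$. Its transition operator $P$ is a tensor power of that of the lazy walk, so its nontrivial eigenvalues lie in $[0,1-\gamma]$. If a function $\varphi$ is supported on a set of density at most $1/2$, then
\[
0\le\langle\varphi,P\varphi\rangle\le(1-\gamma)\|\varphi\|^2+\gamma(\mathbb E\varphi)^2\le(1-\gamma/2)\|\varphi\|^2.
\]
The chain therefore stays in such a set for all $L$ steps with probability at most $(1-\gamma/2)^L$.

Consider the following two events.
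\begin{itemize}
\item[(F)] Every selection is a word at some point of $A(p,j,a)$.
\item[(H)] For every $J\subseteq[D]$, every subword $b$ of $a$, and every selection $\tau$ on a set disjoint from $J$: if the function $\mathbf v\mapsto p[b,\tau,d_{\mathbf v}]$ takes some value on more than half of $V^J$, then it takes this value at some placement on $J$.
\end{itemize}
The set $A(p,j,a)$ contains $x$, so it has measure at least $2^{-t}$. By Lemma~\ref{lem:free}, (F) fails with probability at most $0.005$.

For (H), the case $J=\emptyset$ is trivial. Otherwise fix $J$ and condition on the walks outside $J$. There are at most $2^D$ subwords and $(6L+7)^D$ selections. Summing over $J$, we find that (H) fails with probability at most $(24L+28)^D(1-\gamma/2)^L$. This is less than $0.005$ when $C_1$ is large enough.

Assume (F) and (H). We prove the following claim by induction on $|J|$, for all $b$ and $\tau$ as in (H):
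\begin{quote}
if $|J|\le j$, then $p[b,\tau,d_{\mathbf v}]$ is the same for all placements $\mathbf v$ on $J$, and if $|J|<j$, this value is zero.
\end{quote}
For $J=\emptyset$ there is only one placement. Otherwise, move one vertex $v_i$ along an edge $e$ of $\Gamma_i$, and let $\mathbf v'$ be the rest of the placement. By~\eqref{eq:exchange}, the value changes by
\[
\pm\big(p[b,\tau,t_e^+,d_{\mathbf v'}]-p[b,\tau,t_e^-,d_{\mathbf v'}]\big).
\]
Each list $(\tau,t_e^\pm)$ is a selection on a set disjoint from $J\setminus\{i\}$, and $|J|-1<j$. Both terms vanish by induction. Such moves connect all placements on $J$, so the value is constant.

Suppose moreover that $|J|<j$. By (F), the list $(b,\tau)$ is a word at a point where $p$ has order $j$. By the definition of the order, $p[b,\tau,d_{\mathbf v}]$ vanishes on more than half of $V^J$. By (H) it vanishes at some placement, hence at all of them. This proves the claim.

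For part~1, let $j$ be finite and take $J=[j]$, $b=a$ and $\tau$ empty. With probability at least $0.99$, the function $\mathbf v\mapsto p[a,d_{\mathbf v}]$ has the same value at the starting points and at the end points of the walks. The joint law of these two tuples is within total variation distance $Dm(1-\gamma)^L<0.01$ of that of two independent uniform tuples. Two independent tuples thus give the same value with probability at least $0.98$. The most likely value then has probability at least $0.98$, and we call it $p\langle a\rangle$.

For part~2, assume (F) and (H), and apply the claim with $\tau$ empty. It settles the case $|J|<j$. If $|J|=j$, part~1 applied to $b$ shows that $p\langle b\rangle$ is the value on more than half of $V^J$. By (H) it is the value at some placement, and by the claim it is the value at all placements. \qed
\end{proof}

\end{document}
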